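# The Variance Floor: Exact Guarantees for Inference-Time Proposal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Proposal-control methods for diffusion models, such as FluxLite, choose among equivalent Feynman–Kac representations by minimizing the variance of the residual potential. The accompanying particle guarantee depends on its oscillation instead. We determine what the variance alone guarantees. Let $A$ be the time integral of the residual's standard deviation. For $A\le\pi$, the worst-case total variation error of sequential Monte Carlo is exactly $\sin(A/2)$ with one particle, and it converges to exactly $\sin^2(A/2)$ as the particle count $N$ grows. For $A\ge\pi$ it equals $1$ for every $N$. The upper bound is uniform over state spaces, jump rates and time grids, and it covers ESS-triggered resampling. If the potential is frozen on a grid, the floor can be crossed, but squaring $N$ compensates for only one grid step. These laws follow from a general theorem that converts any law-invariant norm of the residual into a scalar differential equation governing the worst-case particle count. A norm guarantees uniform convergence precisely when this equation satisfies Osgood's condition, which fails for every finite moment. We also give a four-state model on which variance-controlling guidance lowers the variance and thereby loses the uniform convergence of the uncontrolled sampler.

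## 1 Introduction

Steering a pretrained diffusion model at inference time usually means sampling a tilted law. Feynman–Kac sequential Monte Carlo (SMC) does this by moving particles under a proposal and reweighting them by a potential $g_t$ [1, 2]. The split between proposal and potential is not unique. DriftLite [3] and FluxLite [1] use this freedom, for continuous and discrete models respectively, to make $\operatorname{Var}_{q_t}(g_t)$ small along the target path $q_t$.

The theory measures a different quantity. The particle bound of [1, Theorem 4.2] has a constant exponential in $\int\operatorname{osc}(g_t)\,dt$, as classical bounds do [4]. A control can reduce the variance while making the oscillation arbitrarily large. Other finite-particle analyses require mixing proposals [5–7], uniform bounds on a reward model's error [8], or bounds on the unknown value function [9]. Appendix A discusses them.

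This leaves a question about the objective itself:

> *If a control makes the residual variance small, how accurate must the particle sampler be?*

The answer is a floor. A small variance guarantees a small error even with one particle. In the worst case, further particles can square that error and can do no more.

The obstruction is elementary: a set too rare to contain a particle can grow to macroscopic mass at finite cost in variance. Our main work is to show that nothing worse can happen, whatever the proposal does and however the resampling times are chosen.

### 1.1 Contributions

- **A particle bound from one-step weights.** We bound the SMC error using only the marginal laws of the incremental weights (Theorem 4.1). Mass that the particles miss is counted once, rather than once per step. The bound allows adaptive resampling, which [1] leaves open.
- **Worst-case laws.** We obtain matching upper and lower bounds for every law-invariant norm (Theorem 4.2). For the variance they give the constants $\sin(A/2)$ and $\sin^2(A/2)$ and the threshold $\pi$ (Theorem 4.3). On a fixed grid they give a doubly exponential particle requirement (Theorem 4.4).
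- **Consequences for FluxLite.** With its two standard bases, variance-controlling guidance (`D-VCG`) can be arbitrarily worse than the uncontrolled corrector (`D-FKC`). The failure comes from the restriction to a basis (Section 5).

## 2 Preliminaries

### 2.1 Controlled Feynman–Kac flows

Let $\mathcal X$ be finite, and write $Q_t(y,x)$ for the jump rate from $x$ to $y$. A *Feynman–Kac pair* for a positive path $(q_t)_{t\in[0,T]}$ consists of bounded, deterministic $Q_t\ge0$ and $g_t$ with

$$
\partial_tq_t(x)=\sum_{y\ne x}\big(Q_t(x,y)q_t(y)-Q_t(y,x)q_t(x)\big)+g_t(x)q_t(x).
\tag{2.1}
$$

Necessarily $\mathbb E_{q_t}g_t=0$. Any choice of rates determines a *residual* $g_t$ through (2.1). FluxLite minimizes its variance over rates supported on the pretrained graph.

For the tilt $q_t\propto p_te^{r_t}$, `D-VCG` restricts the search to $\theta_1Q_t^{(1)}+\theta_2Q_t^{(2)}$ with $\theta\ge0$. Here $Q_t^{(1)}$ is the pretrained reverse rate and $Q_t^{(2)}(y,x)=Q_t^{(1)}(y,x)e^{r_t(y)-r_t(x)}$. The choice $\theta=(0,1)$ is `D-FKC`.

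### 2.2 The particle system

We work with a general model of $M$ steps. It starts at $X_0\sim q_0$. Step $k\in\{0,\dots,M-1\}$ draws a weight $w_k>0$ and a state $X_{k+1}$ from a joint law depending only on $X_k$. Weights are bounded, but no estimate below depends on that bound.

Constant factors do not affect the algorithm, so we scale the weights to have $\mathbb E[w_0\cdots w_k]=1$. Define

$$
\bar{\mathbb E}_k[F]:=\mathbb E[w_0\cdots w_{k-1}F].
$$

The target $q_M$ is the law of $X_M$ under $\bar{\mathbb E}_M$. A Feynman–Kac pair and a grid $0=t_0<\dots<t_M=T$ give two such models.

- The **exact scheme** runs the chain with rates $Q_t$ and uses $w_k=\exp\int_{t_k}^{t_{k+1}}g_t(X_t)\,dt$. Its target is $q_T$.
- The **frozen scheme** is Algorithm 1 of [1], with $w_k\propto e^{(t_{k+1}-t_k)g_{t_k}(X_k)}$. As in [1], its target is the terminal law of the grid recursion. Its propagation stages are extra steps of weight one, which affect none of our bounds.

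The sampler starts $N$ independent particles with weights $W^i=1/N$. At each step, every particle makes its own draw and multiplies its weight by $w_k^i$. Put $Z=\sum_iW^i$.

After each step, an arbitrary rule based on the history decides whether to resample. A resampling draws $N$ conditionally independent ancestors, gives particle $i$ an expected $NW^i/Z$ offspring, and resets all weights to $Z/N$. This covers multinomial, residual and stratified resampling.

At the end, let $\gamma^N=\sum_iW^i\delta_{X^i}$ and $q^N=\gamma^N/Z_M$. We study

$$
\operatorname{err}_N:=\operatorname{TV}(\mathbb Eq^N,q_M),
\qquad
\rho:=1+\mathbb E\sum_{\text{resamplings}}Z .
$$

The first quantity is the error of one sample drawn from the final cloud. The second is a weighted count of resamplings.

**Lemma 2.1 (Resampling count).** *Always $\rho\le M+1$. If the sampler resamples only when the ESS ratio $Z^2/(N\sum_i(W^i)^2)$ is below $\tau<1$, then in the exact scheme*

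$$
\rho\le1+\sqrt{\frac{\tau N}{1-\tau}}\int_0^T\mathbb E_{q_t}|g_t|\,dt .
$$

Proofs for Sections 2 and 3 are in Appendix B.

## 3 Methodology

We first measure how fast the weights can enlarge a small set. We then remove from the model the mass that grows too fast for $N$ particles to track.

### 3.1 Weight profiles

The *profile* of step $k$ is

$$
\ell_k(m):=\sup\big\{\bar{\mathbb E}_k[w_k\varphi(w_k)]:\ 0\le\varphi\le1,\ \bar{\mathbb E}_k\varphi(w_k)\le m\big\},
\qquad m\ge0 .
$$

It is concave and nondecreasing, with $\ell_k(0)=0$ and $\min(m,1)\le\ell_k(m)\le1$. If $w$ has the law of $w_k$ under $\bar{\mathbb E}_k$, and $\varphi\in[0,1]$ is any jointly distributed variable, then conditioning on $w$ gives

$$
\mathbb E[w\varphi]\le\ell_k(\mathbb E\varphi).
\tag{3.1}
$$

Write $\Phi:=\ell_{M-1}\circ\cdots\circ\ell_0$.

**Objectives.** Call a norm on centered random variables *admissible* if it has three properties:

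1. It depends only on the law.
2. It does not increase under conditional expectation.
3. For events $E$ of probability $m$, the function $m\mapsto\|\mathbf 1_E-m\|$ is finite, positive and continuous on $(0,1)$.

The standard deviation, the oscillation, the $L^p$ and Orlicz norms, and the sub-Gaussian constant are admissible. Define

$$
B(m):=\frac{m(1-m)}{\|\mathbf 1_E-m\|},\qquad
H(m):=\int_{1/2}^m\frac{du}{B(u)},\qquad
\Psi_a(m):=\sup\{y<1:H(y)\le H(m)+a\}.
$$

Thus $\Psi_a$ is the time-$a$ flow of $\dot m=B(m)$, stopped at $1$. We set $\Psi_a(1)=1$. The norm $\|g_t\|$ is always taken under $q_t$.

**Proposition 3.1 (Profile flow).** *In the exact scheme, $\ell_k\le\Psi_{A_k}$ on $(0,1]$, where $A_k=\int_{t_k}^{t_{k+1}}\|g_t\|\,dt$. Hence $\Phi\le\Psi_A$ with $A=\int_0^T\|g_t\|\,dt$.*

### 3.2 Capping along ancestral lines

Capping the total weight of a path is not enough under resampling. A line may lose nearly all its weight, be removed, and have been due to regain that weight later. We therefore cap the growth over *every* window of steps.

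Fix $K\ge1$, set $D_0=V_0=1$, and define along a path

$$
\tilde w_k:=\min(w_k,K/D_k),\qquad
D_{k+1}:=\max(1,D_k\tilde w_k),\qquad
V_{k+1}:=V_k\,\tilde w_k/w_k .
$$

Then $D_k\in[1,K]$ and $D_{k+1}\ge D_k\tilde w_k$, so

$$
\tilde w_s\cdots\tilde w_{t-1}\le K\qquad\text{for all }s\le t .
\tag{3.2}
$$

The variable $V_k\in(0,1]$ is the fraction of weight retained, and $\delta_K:=\bar{\mathbb E}_M[1-V_M]$ is the target mass discarded. Capping is used only in the analysis.

**Proposition 3.2 (Discarded mass).** *Suppose that $a_k\in[1,K]$ and $F_k\ge0$ satisfy*

$$
\ell_k(F_k+a_kb)\le F_{k+1}+a_{k+1}b\qquad\text{for all }b\ge0\text{ and }k<M .
\tag{3.3}
$$

*Then $\delta_K\le F_M$. In particular, $\delta_K\le\Phi(1/K)$.*

So capping all windows at once costs no more than the growth of a single set of initial mass $1/K$.

## 4 Theoretical Analysis

We begin with a bound for a given model and then identify the worst case under each objective. Proofs are in Appendix C.

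**A bound for a given model.**

**Theorem 4.1 (Particle error from profiles).** *For every $N$ and every resampling rule,*

$$
\operatorname{err}_N\le\max_{m\in[0,1]}\big(\Phi(m)-m\big).
\tag{4.1}
$$

*Moreover, for every $m\in(0,1]$,*

$$
\operatorname{err}_N\le\Phi(m)+\sqrt{\frac{\rho}{2Nm}} .
\tag{4.2}
$$

*For bounded $f$, the estimation error $\mathbb E|q^N(f)-q_M(f)|$ is at most $4\operatorname{osc}(f)$ times the right side of (4.2).*

**Arbitrary objectives.** Fix an admissible norm and a number of steps $M$. Let $\mathcal E_N(A)$ be the supremum of $\operatorname{err}_N$ in the exact scheme over all finite state spaces, grids, resampling rules, and pairs with $\int_0^T\|g_t\|\,dt\le A$.

**Theorem 4.2 (Worst-case error for any objective).** *For all $m,m'\in(0,1)$,*

$$
\Psi_A(m)-Nm\ \le\ \mathcal E_N(A)\ \le\ \Psi_A(m')+\sqrt{\frac{M+1}{2Nm'}} .
\tag{4.3}
$$

*Two-state models give the lower bound for every grid and rule. Furthermore,*

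$$
\mathcal E_1(A)=\sup_{0<m<1}\big(\Psi_A(m)-m\big),
\qquad
\lim_{N\to\infty}\mathcal E_N(A)=\Psi_A(0+).
$$

*For $A>0$, this limit vanishes if and only if $\int_0^{1/2}dm/B(m)=\infty$.*

The last condition is Osgood's criterion for $\dot m=B(m)$ to have no solution that leaves zero [10]. Table 1 evaluates the least $N$ with $\mathcal E_N(A)\le\varepsilon$, denoted $N_\varepsilon$.

**Table 1.** Worst-case particle count as $A\to\infty$, for fixed $\varepsilon<1/2$ and $M$.

| Norm of the residual | $B(m)$ as $m\to0$ | Particle count |
|---|---|---|
| Oscillation | $\sim m$ | $\log N_\varepsilon=A+O(1)$ |
| Sub-Gaussian constant | $\sim m\sqrt{2\log(1/m)}$ | $\log N_\varepsilon\sim A^2/2$ |
| Sub-exponential norm | $\sim m\log(1/m)$ | $\log\log N_\varepsilon\sim A$ |
| $L^p$, $1\le p<\infty$ | $\asymp m^{1-1/p}$ | $N_\varepsilon=\infty$ for large $A$ |

The first row halves the exponent $2A$ required by [1, Theorem 4.2], and shows that the new exponent is optimal. The second row can give much more. For the sub-Gaussian constant,

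$$
N\ge\frac{2(M+1)}{\varepsilon^2}\exp\Big(\tfrac12\big(A+\sqrt{2\log(2/\varepsilon)}\big)^2\Big)
\quad\Longrightarrow\quad\operatorname{err}_N\le\varepsilon .
\tag{4.4}
$$

For example, suppose $T=1$, each $q_t$ is a product law on $L$ sites, and changing one site changes $g_t$ by at most $L^{-1/2}$. McDiarmid's bound [11] gives $A\le1/2$, so the particle count is independent of $L$. The oscillation can be $\sqrt L$, in which case the bound of [1] requires $e^{2\sqrt L}$ particles.

**The variance objective.**

**Theorem 4.3 (Variance floor).** *Consider the exact scheme with $\int_0^T\sqrt{\operatorname{Var}_{q_t}(g_t)}\,dt\le A\le\pi$.*

*(a) For every $N$, $\operatorname{err}_N\le\sin(A/2)$. For $N=1$ this bound is sharp.*

*(b) For every $N$,*

$$
\operatorname{err}_N\le\sin^2(A/2)+\tfrac32\,(\rho/N)^{1/3}.
$$

*Under ESS-triggered resampling the last term is $O_\tau(N^{-1/6})$, uniformly over models and grids.*

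*(c) For every $N$, grid and resampling rule, the supremum of $\operatorname{err}_N$ over two-state models is at least $\sin^2(A/2)$. In particular, it equals $1$ when $A=\pi$.*

The lower bounds remain valid for the exact minimizer of the FluxLite objective. The models that give them have no edges, so their equivalence class has only one member. With probability close to one, their ESS also equals $N$ throughout the run.

**A fixed grid.** In the frozen scheme, let $\chi_k^2$ be the variance of $w_k$ under $\bar{\mathbb E}_k$. The population ESS ratio of step $k$ is $1/(1+\chi_k^2)$. To first order in the step size, $\chi_k$ is the step size times the standard deviation of $g_{t_k}$. Let $\mathcal E_N(M,\chi)$ be the worst-case error over $M$-step models with all $\chi_k\le\chi$.

**Theorem 4.4 (Doubly exponential particle requirement).**

*(a) For fixed $M\ge1$ and $\chi>0$, there are $c,C>0$ such that, for large $N$,*

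$$
c\,N^{-1/(2^M-1)}\le\mathcal E_N(M,\chi)\le C\,N^{-1/(2^M+2)} .
$$

*(b) Fix $A>0$ and $u\in(0,1)$, and let $N=\lceil\exp(2^{uM})\rceil$. As $M\to\infty$,*

$$
\mathcal E_N(M,A/M)\longrightarrow\sin^2\!\Big(\tfrac12\min\{(1-u)A,\ \pi\}\Big).
$$

Part (b) says that $N$ particles remove the contribution of about $\log_2\log N$ of the $M$ steps.

## 5 Consequences for FluxLite

Proofs for this section are in Appendix D.

### 5.1 Lowering the variance can destroy uniform convergence

**Proposition 5.1 (`D-VCG` versus `D-FKC`).** *Fix $\omega\in(0,\pi/2)$ and an integer $n\ge56\omega^2$. For every $\epsilon\in(0,\pi/2-\omega)$, there is a pretrained process on $\{0,1\}^{n+1}$ and a linearly ramped reward for which the exact scheme behaves as follows.*

*(a) The `D-FKC` residual has oscillation at most $2n$. For fixed $M$, its error therefore tends to zero as $N\to\infty$, uniformly in $\epsilon$.*

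*(b) The `D-VCG` residual has strictly smaller variance at every time, but its error is at least $\sin^2\omega-N\epsilon^2$.*

Taking $n=1$ and $\omega=1/8$ gives a four-state example. Taking $n=139$ makes the error of `D-VCG` arbitrarily close to $1$ for any prescribed $N$.

### 5.2 The full sparse optimum does not depend on the objective

The preceding failure needs the restriction to a basis. The following is a form of the classical universality of isotonic regression [12].

**Proposition 5.2.** *Fix a time and a set of allowed edges. Let $g^\star$ be the residual of a variance minimizer among all nonnegative rates on these edges. Then $\|g^\star\|\le\|g\|$ for every other such residual $g$ and every admissible norm.*

The full sparse optimum thus minimizes the budget $A$ in every row of Table 1 simultaneously. Within a small basis, the choice of objective can decide whether the sampler converges uniformly.

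## 6 Discussion and Conclusion

Variance control has an exact worst-case value. It certifies error $\sin(A/2)$, and particles improve that certificate to $\sin^2(A/2)$. Going further requires tail information, mixing, or other structure. Our results concern the worst case and do not conflict with the empirical gains in [1].

The upper bounds assume deterministic controls, or controls fitted on an independent pilot run, and they exclude score error. Systematic resampling is covered by (4.1), but not by (4.2). We do not claim that the exponent $1/3$ in Theorem 4.3 is optimal. For bounded potentials, our bound also depends less favorably on the accuracy than the usual $N^{-1/2}$ estimate. Sharpening these terms and treating controls fitted on the running cloud remain open.

## Appendix A. Related Work

**Finite-particle bounds.** The results in [6, 7] use variances of incremental weights together with mixing of the Markov moves. Our lower bounds quantify what is lost without mixing. Adaptive resampling is analyzed in [14, 15] under uniform assumptions on the weights.

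**Closest work.** Chatterjee and Diaconis [13] use truncation to characterize the sample size of one-step importance sampling. Golowich et al. [9] bound the SMC error through $\chi^2$ divergences or tail probabilities involving the true value function. Their tail bound sums one missed-mass term per step, and each term can be as large as $\Phi(m)$. It therefore gives neither the constant $\sin^2(A/2)$ nor a bound uniform in the grid. Proposition 3.2 removes this sum and needs only one-step laws. To our knowledge, Theorems 4.1–4.4 are new.

**Borrowed ideas.** For the standard deviation, $A$ is a thermodynamic length [16]. The same kind of length governs annealed SMC under idealized mixing [17]. The angle $\arcsin\sqrt m$ is the statistical distance of [18]. Profiles are Neyman–Pearson curves, and composing them is the group-privacy argument of [19]. The process $\log D_k$ is a two-sided Skorokhod reflection [20]. Reweighting a particle system by $Z_M$ to recover the target is standard in particle MCMC [21].

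## Appendix B. Proofs for Sections 2–3

Let $W_k^i$ be the weight with which particle $i$ enters step $k$, and let $W_M^i$ be its final weight. For a bounded function $F$ of an ancestral line, which may include the draw made at step $k$,

$$
\mathbb E\sum_iW_k^iF(\text{line }i)=\bar{\mathbb E}_k[F].
\tag{B.1}
$$

This follows by induction on $k$. A step multiplies each weight by $w_k^i$. A resampling preserves the weighted sum in conditional expectation, whichever rule triggered it. In particular, $\mathbb EZ_k=1$ and $\mathbb E\gamma^N=q_M$.

### B.1 Proof of Lemma 2.1

The first claim follows from $\mathbb EZ_k=1$.

For the second, consider a stretch that begins with equal weights $W_*$ and ends with a resampling. Let $\Delta=\sum_i|W^i-W_*|$ at its end. The ESS condition gives

$$
\frac{1-\tau}{\tau}\,\frac{Z^2}{N}
\le\sum_i(W^i-Z/N)^2
\le\sum_i(W^i-W_*)^2
\le\Delta^2 .
$$

The sum of $\Delta$ over all stretches is at most $\sum_k\sum_iW_k^i|w_k^i-1|$. By (B.1), this has expectation $\sum_k\bar{\mathbb E}_k|w_k-1|$. Finally,

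$$
|w_k-1|\le\int_{t_k}^{t_{k+1}}|g_t(X_t)|\,e^{\int_{t_k}^tg_s(X_s)ds}\,dt .
$$

By the Feynman–Kac formula, the $\bar{\mathbb E}_k$-expectation of the right side is $\int_{t_k}^{t_{k+1}}\mathbb E_{q_t}|g_t|\,dt$. ∎

### B.2 Proof of Proposition 3.1

**One instant.** Let $g$ be centered, and let $\varphi\in[0,1]$ have mean $m\in(0,1)$. Enlarge the probability space by an event $E$ whose conditional probability given $(g,\varphi)$ is $\varphi$. Then

$$
\mathbb E[g\mid\mathbf 1_E]=\frac{\mathbb E[g\varphi]}{m(1-m)}\,(\mathbf 1_E-m).
$$

Taking norms gives

$$
\mathbb E[g\varphi]\le\|g\|\,B(m).
\tag{B.2}
$$

**One interval.** Fix a $[0,1]$-valued path functional $\varphi$ that is not almost surely $0$ or almost surely $1$. Put

$$
m(t)=\mathbb E\big[\varphi\,e^{\int_0^tg_s(X_s)ds}\big]\in(0,1).
$$

Under the measure weighted up to time $t$, the state $X_t$ has law $q_t$. Differentiating and applying (B.2) gives $\dot m\le\|g_t\|B(m)$ almost everywhere. Therefore $H(m(t_{k+1}))\le H(m(t_k))+A_k$, which proves $\ell_k\le\Psi_{A_k}$. The maps $\Psi_a$ are monotone and satisfy $\Psi_a\circ\Psi_b=\Psi_{a+b}$, so $\Phi\le\Psi_A$. ∎

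### B.3 Proof of Proposition 3.2

**An identity.** For every $a\in[1,K]$,

$$
V_{k+1}\min\Big(1,\frac a{D_{k+1}}\Big)=V_k\min\Big(1,\frac a{D_kw_k}\Big).
\tag{B.3}
$$

There are three cases.

- If $D_kw_k\le1$, both sides equal $V_k$.
- If $1<D_kw_k\le K$, then $V_{k+1}=V_k$ and $D_{k+1}=D_kw_k$.
- If $D_kw_k>K$, then $V_{k+1}=V_kK/(D_kw_k)$ and $D_{k+1}=K$.

**Induction.** Set $\varphi_k=1-V_k\min(1,a_k/D_k)$. We show that $\bar{\mathbb E}_k\varphi_k\le F_k$. This holds at $k=0$ because $\varphi_0=0$. For the inductive step, define

$$
E=\{D_kw_k>a_{k+1}\},\qquad
\psi=1-V_k+V_k\mathbf 1_E\in[0,1],\qquad
b=\bar{\mathbb E}_k[V_k\mathbf 1_E/D_k].
$$

Since $\mathbf 1_E\le(1-a_k/D_k)_++a_k\mathbf 1_E/D_k$, we have

$$
\psi\le\varphi_k+a_kV_k\mathbf 1_E/D_k,
\qquad\text{and so}\qquad
\bar{\mathbb E}_k\psi\le F_k+a_kb .
$$

By (B.3), $w_k\varphi_{k+1}=w_k\psi-a_{k+1}V_k\mathbf 1_E/D_k$. Hence (3.1) and (3.3) give

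$$
\bar{\mathbb E}_{k+1}\varphi_{k+1}
=\bar{\mathbb E}_k[w_k\psi]-a_{k+1}b
\le\ell_k(F_k+a_kb)-a_{k+1}b
\le F_{k+1}.
$$

As $1-V_M\le\varphi_M$, we obtain $\delta_K\le F_M$.

**The special case.** Take $F_0=1/K$, $F_{k+1}=\ell_k(F_k)$ and $a_k=KF_k$. Then $F_k\in[1/K,1]$, so $a_k\in[1,K]$. Concavity and $\ell_k(0)=0$ give $\ell_k(F_k(1+Kb))\le(1+Kb)\ell_k(F_k)$, which is (3.3). ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4.1

**Reduction to the total weight.** For $0\le f\le1$, (B.1) gives

$$
\mathbb Eq^N(f)-q_M(f)=\mathbb E[(1-Z_M)q^N(f)].
$$

Thus $\operatorname{err}_N\le\mathbb E(1-Z_M)_+$.

**The first bound.** Let $E=\{Z_M>1\}$. Consider the probability measure on pairs (run, particle index) with weights $W_k^i$. By (B.1), under this measure $w_k^i$ has the law used to define $\ell_k$. So (3.1) yields

$$
\mathbb E[Z_{k+1}\mathbf 1_E]\le\ell_k(\mathbb E[Z_k\mathbf 1_E]).
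$$

Iterating from $Z_0=1$,

$$
\mathbb E(1-Z_M)_+=\mathbb E(Z_M-1)_+\le\Phi(\mathbb P(E))-\mathbb P(E).
$$

This proves (4.1), using only unbiasedness of the resampling.

**A capped martingale.** Fix $K\ge1$ and $0\le f\le1$. Let each particle inherit $(D,V)$ along its ancestral line. Define

$$
u_k(x,d)=\mathbb E\big[\tilde w_k\cdots\tilde w_{M-1}f(X_M)\mid X_k=x,\ D_k=d\big],
\qquad
Y=\sum_iW^iV^iu_k(X^i,D^i),
$$

where $k$ is the number of completed steps. Both steps and resamplings preserve $Y$ in conditional expectation. Its terminal value $Y_\infty$ satisfies

$$
0\le Y_\infty\le\gamma^N(f),
\qquad
y:=\mathbb EY_\infty=\bar{\mathbb E}_M[V_Mf(X_M)]\in[\,q_M(f)-\delta_K,\ 1\,].
$$

**Variance between resamplings.** Let $\mathcal G$ be the history just before a resampling, including the decision to resample. Let $Y^-$ and $Z$ be the values at that moment. Let $Y^+$ be the value just before the next resampling, or at the end if there is none.

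Imagine continuing the same particles to the end with no further resampling. The terminal value would be $Y'=\sum_iY_i'$, where the $Y_i'$ are independent given $\mathcal G$. By (3.2), $0\le Y_i'\le KZ/N$. Moreover, $Y^+$ is this continued martingale evaluated at a stopping time. Consequently,

$$
\operatorname{Var}(Y^+\mid\mathcal G)
\le\operatorname{Var}(Y'\mid\mathcal G)
\le\sum_i\mathbb E[(Y_i')^2\mid\mathcal G]
\le\frac{KZ}{N}\,Y^- .
$$

The same estimate holds for the initial draw, with $Z=1$ and $Y^-=y$.

**Entropy.** The inequality $\log x\le x-1$ gives

$$
\mathbb E[Y^+\log Y^+\mid\mathcal G]-Y^-\log Y^-
\le\frac{\operatorname{Var}(Y^+\mid\mathcal G)}{Y^-}
\le\frac{KZ}{N}.
$$

When $Y^-=0$, the left side is zero. Summing over the initial draw and all resamplings,

$$
\mathbb E[Y_\infty\log Y_\infty]-y\log y\le K\rho/N .
$$

Pinsker's inequality for the density $Y_\infty/y$ now gives $\mathbb E(y-Y_\infty)_+\le\sqrt{yK\rho/(2N)}$. This is trivial if $y=0$. Therefore

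$$
\mathbb E\big(q_M(f)-\gamma^N(f)\big)_+\le\delta_K+\sqrt{\frac{K\rho}{2N}} .
\tag{C.1}
$$

Taking $f=1$ and $K=1/m$, and applying Proposition 3.2, proves (4.2).

**Estimation error.** Rescale $f$ to take values in $[0,1]$. Then

$$
|q^N(f)-q_M(f)|\le|\gamma^N(f)-q_M(f)|+|Z_M-1| .
$$

Both variables inside the absolute values on the right are centered. Each term therefore has expectation at most twice the right side of (C.1). ∎

### C.2 Proof of Theorem 4.2

**Upper bounds.** These follow from Theorem 4.1, Proposition 3.1 and $\rho\le M+1$.

**Lower bound.** Fix $m\le y<1$ with $a:=H(y)-H(m)\le A$. On $\{0,1\}$, take $Q_t=0$ and $q_t(1)=m_t$, where $H(m_t)=H(m)+at/T$. The residual is

$$
g_t(x)=\frac{\dot m_t\,(x-m_t)}{m_t(1-m_t)},
\qquad
\|g_t\|=\frac{\dot m_t}{B(m_t)}=\frac aT .
$$

This is the tilt of a fixed two-point law by a ramped reward proportional to $x$.

The probability that some particle starts at $1$ is at most $Nm$. Otherwise no particle ever visits that state. Thus $\operatorname{err}_N\ge y-Nm$. Taking the supremum over $y$ proves the lower bound in (4.3).

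**The two extremes.** For $N=1$, this lower bound matches (4.1). For the limit, let $m\to0$ on the left of (4.3) and take $m'=N^{-1/2}$ on the right. Finally, for $A>0$ we have $\Psi_A(0+)=0$ exactly when $H(0+)=-\infty$. ∎

### C.3 Verification of Table 1 and (4.4)

When $H(0+)=-\infty$, define $m_\varepsilon$ by $H(m_\varepsilon)=H(\varepsilon)-A$. By (4.3),

$$
\frac{\varepsilon}{m_{2\varepsilon}}\le N_\varepsilon\le\Big\lceil\frac{2(M+1)}{\varepsilon^2m_{\varepsilon/2}}\Big\rceil .
$$

It remains to compute $B$ and $H$ near zero.

- **Oscillation.** Here $B(m)=m(1-m)$ and $H(m)=\log(m/(1-m))$.

- **Sub-Gaussian constant.** This is the least $s$ with $\mathbb Ee^{\lambda g}\le e^{\lambda^2s^2/2}$ for all $\lambda$. If $s=1$ and $\mathbb P(E)=m$, Jensen's inequality gives $me^{\lambda\mathbb E[g\mid E]}\le e^{\lambda^2/2}$. Optimizing in $\lambda$, with $g$ proportional to $\mathbf 1_E-m$, yields $B(m)\le m\sqrt{2\log(1/m)}$. Integrating this bound gives (4.4). Conversely, (B.2) applied to the upper tail of a standard Gaussian gives $B(m)\ge(1-o(1))m\sqrt{2\log(1/m)}$. Hence $H(m)\sim-\sqrt{2\log(1/m)}$.

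- **Sub-exponential norm.** This is the least $s$ with $\mathbb Ee^{|g|/s}\le2$. For $g=\mathbf 1_E-m$, it solves $me^{(1-m)/s}+(1-m)e^{m/s}=2$. Thus $1/s\sim\log(1/m)$ and $H(m)\sim-\log\log(1/m)$.

- **$L^p$ norms.** We have $\|\mathbf 1_E-m\|_p\asymp(m(1-m))^{1/p}$. So $H$ is bounded, and $\Psi_A\equiv1$ for large $A$. ∎

### C.4 Proof of Theorem 4.3

For the standard deviation, $B(m)=\sqrt{m(1-m)}$, and therefore

$$
\Psi_a(\sin^2\theta)=\sin^2\min(\theta+a/2,\ \pi/2).
$$

**Parts (a) and (c).** We have $\sin^2(\theta+A/2)-\sin^2\theta=\sin(A/2)\sin(2\theta+A/2)$. Its maximum is $\sin(A/2)$, attained at $\theta=(\pi-A)/4$. Values $\theta>\pi/2-A/2$ contribute at most $\sin^2(A/2)$. Also $\Psi_A(0+)=\sin^2(A/2)$. Both parts now follow from (4.1) and Theorem 4.2.

**Part (b).** We first show that

$$
\delta_K\le\sin^2(A/2)+1/K .
\tag{C.2}
$$

Choose $\theta_0\in(0,\pi/4]$ with $\sin2\theta_0=1/K$, so that $\theta_0\le1/K$. If $A/2>\pi/2-2\theta_0$, then $\cos^2(A/2)\le1/K^2$, and (C.2) follows from $\delta_K\le1$.

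Otherwise, set $\theta_k=\theta_0+\frac12\sum_{j<k}A_j$. These angles lie in $[\theta_0,\pi/2-\theta_0]$. Define

$$
a_k=\frac{\sin2\theta_k}{\sin2\theta_0}\in[1,K],
\qquad
F_k=\sin^2\theta_k-a_k\sin^2\theta_0 .
$$

The map $\Psi_a$ is concave. Indeed, until it reaches $1$, its derivative at $\sin^2\theta$ is $\sin(2\theta+a)/\sin2\theta=\cos a+\sin a\cot2\theta$, which is nonincreasing and nonnegative.

The number $F_k$ is the intercept of a tangent to such a map, so $F_k\ge0$. The tangent to $\Psi_{A_k}$ at $\sin^2\theta_k$ has slope $a_{k+1}/a_k>0$. By Proposition 3.1, for all $v\ge0$,

$$
\ell_k(v)\le\sin^2\theta_{k+1}+\frac{a_{k+1}}{a_k}\,(v-\sin^2\theta_k).
$$

Substituting $v=F_k+a_kb$ gives (3.3). Hence

$$
\delta_K\le F_M\le\sin^2(A/2+\theta_0)\le\sin^2(A/2)+\theta_0,
$$

which proves (C.2).

Insert (C.2) into (C.1) with $f=1$ and $K=2(N/\rho)^{1/3}$. If this $K$ is below $1$, the claimed bound exceeds $1$ and is trivial. The ESS statement follows from Lemma 2.1, since $\int\mathbb E_{q_t}|g_t|\,dt\le\pi$. ∎

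### C.5 Proof of Theorem 4.4

**Reduction to an iteration.** By Cauchy–Schwarz, $\ell_k\le h$ on $[0,1]$, where

$$
h(m):=\min\{1,\ m+\chi\sqrt{m(1-m)}\}.
$$

The function $h$ is nondecreasing. Conversely, any sequence with $m_k\le m_{k+1}\le h(m_k)$ and $0<m_k<1$ is realized by a two-state model without jumps. Its weights are $m_{k+1}/m_k$ and $(1-m_{k+1})/(1-m_k)$, and their variance is $(m_{k+1}-m_k)^2/(m_k(1-m_k))\le\chi^2$. As in C.2,

$$
h^{\circ M}(m)-Nm\le\mathcal E_N(M,\chi)\le h^{\circ M}(m')+\sqrt{\frac{M+1}{2Nm'}} .
\tag{C.3}
$$

**Part (a).** Since $h(m)\asymp\sqrt m$, we have $h^{\circ M}(m)\asymp m^a$ with $a=2^{-M}$. In (C.3), take $m'=N^{-1/(1+2a)}$, and take $m$ to be a sufficiently small constant times $N^{-1/(1-a)}$.

**Part (b).** Take $m=N^{-2}$ and $m'=N^{-1/2}$ in (C.3). It suffices to find the limit of $m_M$, where $m_{k+1}=h(m_k)$, $\chi=A/M$, and $\log_2\log(1/m_0)=uM+O(1)$.

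Put $z_k=\sqrt{m_k}/\chi$. For large $M$, and while $m_k\le1/2$,

$$
z_{k+1}^2=z_k^2+z_k\sqrt{1-m_k}.
$$

We follow the iteration through three phases.

1. While $z_k\le1$, we have $z_k/2\le z_{k+1}^2\le2z_k$. Induction gives $|\log z_k-2^{-k}\log z_0|\le\log2$. So $z_k$ first reaches $1/4$ after $uM+O(1)$ steps, and is then at most $1$.

2. While $z_k\ge1/4$ and $m_k\le1/2$, we have $1/5\le z_{k+1}-z_k\le1/2$. So $m_k$ reaches a fixed small $\eta$ within $5\sqrt\eta\,M/A+1$ further steps.

3. On $[\eta,1-\eta]$, the iteration is the Euler scheme with step $1/M$ for the Lipschitz equation $\dot m=A\sqrt{m(1-m)}$.

Letting $M\to\infty$ and then $\eta\to0$, the number of steps needed to reach any fixed $y\in(0,1)$ is

$$
M\big(u+\tfrac2A\arcsin\sqrt y+o(1)\big).
$$

The sequence $m_k$ is nondecreasing, so the stated limit follows. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Proposition 5.1

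**The model.** Let $T=1$. The coordinates $x_0,\dots,x_n$ are independent and jump only from $0$ to $1$, as in unmasking. Choose the pretrained rates so that

$$
p_t(x_0=1)=m_t:=\sin^2(\epsilon+\omega t),
\qquad
p_t(x_i=1)=\frac{e^t}{1+e^t}\quad(i\ge1).
$$

For $i\ge1$, the rate is $e^t/(1+e^t)$. Take $r_t(x)=-2t\sum_{i\ge1}x_i$. Then $q_t$ is a product law with $q_t(x_0=1)=m_t$ and $q_t(x_i=1)=y_t:=1/(1+e^t)$.

**The residual.** By (2.1), a coordinate with mass $y$ at $1$ and flux $J$ from $0$ to $1$ contributes $(\dot y-J)(x-y)/(y(1-y))$ to the residual. Under the coefficients $\theta$, coordinate $0$ has flux $(\theta_1+\theta_2)\dot m_t$. Each other coordinate has flux $(\theta_1e^t+\theta_2e^{-t})y_t(1-y_t)$. Hence

$$
g_t=(1-\theta_1-\theta_2)\frac{\dot m_t(x_0-m_t)}{m_t(1-m_t)}
-(1+\theta_1e^t+\theta_2e^{-t})\sum_{i\ge1}(x_i-y_t).
$$

At $\theta=(0,1)$, its oscillation is $n(1+e^{-t})\le2n$. Together with Theorem 4.2, this proves (a).

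**The minimizer.** The variance equals

$$
4\omega^2(1-\theta_1-\theta_2)^2+ny_t(1-y_t)(1+\theta_1e^t+\theta_2e^{-t})^2 .
$$

Since $y_t(1-y_t)e^{-t}=y_t^2\ge(1+e)^{-2}$, both partial derivatives at $\theta=0$ are at least $2n/(1+e)^2-8\omega^2$. This is positive because $4(1+e)^2<56$. By convexity, $\theta=0$ is the unique nonnegative minimizer.

The particles therefore never move. With probability at least $1-N\epsilon^2$, none of them has $x_0=1$, whereas $q_1(x_0=1)\ge\sin^2\omega$. This proves (b). ∎

Fitting $\theta$ on the particles does not repair this example. On a cloud with $x_0\equiv0$, the empirical variance is a nonnegative multiple of $(1+\theta_1e^t+\theta_2e^{-t})^2$. It is again minimized at $\theta=0$, uniquely so once a ridge penalty is added.

### D.2 Proof of Proposition 5.2

Suppress $t$. The derivative of $\mathbb E_q[g^2]$ with respect to the flux on an edge $x\to y$ is $2(g(x)-g(y))$. Optimality therefore gives $g^\star(x)\ge g^\star(y)$ on every allowed edge, with equality on edges carrying flux.

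For any $c$, it follows that no allowed edge enters $U=\{g^\star>c\}$ and that no optimal flux leaves it. Any other choice of rates has nonnegative net outflow from $U$. By (2.1), $\mathbb E_q[g\mathbf 1_U]\ge\mathbb E_q[g^\star\mathbf 1_U]$. Thus

$$
\mathbb E_q(g-c)_+\ge\mathbb E_q[(g-c)\mathbf 1_U]\ge\mathbb E_q(g^\star-c)_+ .
$$

Strassen's theorem [22] states that two integrable variables with equal means satisfying this inequality for all $c$ can be coupled so that $g^\star=\mathbb E[g\mid g^\star]$. Admissibility then gives $\|g^\star\|\le\|g\|$. ∎
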